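\documentclass[authoryear]{elsarticle}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mmpp}{\mathit{MMPP}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of the identifiability of the bivariate two-state Markov modulated Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prompted by data on the failures of train doors, Yera, Lillo, Nielsen, Ram\'irez-Cobo and Ruggeri introduced a bivariate two-state Markov modulated Poisson process ($\mmpp$) with Marshall--Olkin increments. Their main theorem says that the law of the observations determines the eight parameters, up to the labels of the states. Their argument goes through Ryd\'en's identifiability theorem for the univariate $\mmpp$. This paper gives a short proof that starts from the definition of the process and uses no earlier identifiability result. The probabilities of several failures in quick succession yield the moments of a distribution on two points. One non-negative polynomial locates the points, and an explicit formula turns each point into the parameters of a state. The proof also covers processes with Poisson marginals, which the univariate theory cannot identify. The boundary values of the transition probabilities are settled as well.
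\end{abstract}
\end{frontmatter}

\section*{List of acronyms}
\begin{itemize}
\item \textbf{BVE}: Marshall--Olkin bivariate exponential distribution
\item $\mmpp$: Markov modulated Poisson process
\item $\mmpp_2$: $\mmpp$ with two hidden states
\end{itemize}

\section{Introduction}\label{sec:intro}

The wear of a vehicle is usually measured on two scales, its age and its mileage. Each failure then produces a pair of numbers: the time elapsed and the distance travelled since the previous one. To model sequences of such pairs, with dependence both within and between pairs, \cite{Yera21} proposed the bivariate $\mmpp_2$. In it, a hidden two-state chain selects increments from two bivariate exponential distributions of the kind introduced by \cite{MO67}.

Before a model with hidden states is fitted, it should be known whether the observations determine its parameters. For Markovian arrival processes they do not, even with two states, see \cite{Ram10}. Positive results are available for the $\mmpp$, see \cite{Ryd96}, and for its batch version, see \cite{Yera19}. The corresponding statement for the bivariate $\mmpp_2$ is Theorem~1 of \cite{Yera21}.

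The only earlier proof of that theorem known to us is the original one, which has two stages. First, the result of \cite{Ryd96} is applied to each marginal process, to obtain six parameters. Second, the law of the first observation is conditioned on the initial state and on the absence of a change of state, and a joint moment gives the other two. Both stages leave something to be justified. The marginals may be plain Poisson processes, and then they do not determine the six parameters (Remark~\ref{rem:poisson}). Also, the conditioning event is hidden, so equality of the observed laws does not by itself imply equality of the conditional ones.

This paper makes two contributions. The main one is a self-contained proof, which needs neither the univariate theorem nor the moment formulas of the BVE. It keeps from \cite{Yera21} the idea of isolating the observations that involve no change of state, but does so through an \emph{observable} event. One increment has a coordinate below $\eps$ with probability of order $\eps$, while a sum of two or more has one with probability $O(\eps^2)$. Hence, to leading order, the hidden state stays fixed during a burst of failures, and this gives all eight parameters at once. The other contribution is the exact range of validity of the theorem, which the original statement leaves implicit.

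Two of the tools are classical. One is the matrix product formula for the joint law of a Markov renewal sequence. The other is the use of a non-negative polynomial to locate the atoms of a distribution from its moments; see \cite{Lin89} for this circle of ideas in mixture models. The closest result of that type is due to \cite{VS19}, who show that a mixture of $m$ distributions is determined by the law of $2m$ independent draws from a common component. A burst of four failures plays the role of such a group of draws, although their theorem is not used here.

Section~\ref{sec:model} recalls the process and states the results, and Section~\ref{sec:concl} contains some closing comments. The theorem is proved in \ref{ap:main}, and the boundary values are treated in \ref{ap:boundary}.

\section{The bivariate two-state Markov modulated Poisson process}\label{sec:model}

Section~\ref{sec:prelim} recalls the law of the increments, and Section~\ref{sec:process} the process that \cite{Yera21} build from them. Section~\ref{sec:ident} turns to identifiability.

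\subsection{Preliminaries}\label{sec:prelim}

The following distribution is due to \cite{MO67}.

\begin{definition}
Let $\bl=(\lambda_1,\lambda_2,\lambda_3)$, with $\lambda_1,\lambda_2>0$ and $\lambda_3\ge0$. A pair $(X,Y)$ of positive random variables has law $BVE(\bl)$ if
\begin{equation}\label{eq:bve}
P(X>x,\,Y>y)=e^{-\lambda_1x-\lambda_2y-\lambda_3\max(x,y)},\qquad x,y\ge0.
\end{equation}
\end{definition}

In particular, $X$ and $Y$ are exponential, with rates $\lambda_1+\lambda_3$ and $\lambda_2+\lambda_3$.

\subsection{The bivariate $\mmpp_2$}\label{sec:process}

A \emph{representation} $B=\{\bl,\bo,a,b\}$ consists of two BVE parameter vectors and two probabilities. The process moves in steps on the states $\{1,2\}$, and all the draws below are independent.
\begin{itemize}
\item In state 1, an increment is drawn from $BVE(\bl)$. Then the process switches to state 2 with probability $a$. Otherwise it records a failure and stays in state 1.
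\item In state 2, an increment is drawn from $BVE(\bo)$. Then the process switches to state 1 with probability $b$. Otherwise it records a failure and stays in state 2.
\end{itemize}
The $n$-th observation $Z_n=(T_n,K_n)$ is the sum of the increments drawn between failures $n-1$ and $n$. The hidden state at failure $n$ is denoted by $S_n$, and the initial state $S_0$ has the stationary law
\begin{equation}\label{eq:phi}
\bphi=(\phi_1,\phi_2)=\frac{\big(b(1-a),\;a(1-b)\big)}{b(1-a)+a(1-b)}.
\end{equation}
Except in Proposition~\ref{prop:boundary} and its proof, $0<a,b<1$, so that $\phi_1,\phi_2>0$.

\subsection{Identifiability of the bivariate $\mmpp_2$}\label{sec:ident}

A tilde marks the objects that belong to a second representation $\tilde B=\{\tilde\bl,\tilde\bo,\tilde a,\tilde b\}$.

\begin{definition}
The representations $B$ and $\tilde B$ are \emph{equivalent} if $(Z_1,\dots,Z_n)$ and $(\tilde Z_1,\dots,\tilde Z_n)$ have the same law for every $n\ge1$.
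\end{definition}

Relabelling the states replaces $B$ by the equivalent representation $\{\bo,\bl,b,a\}$. The main theorem of \cite{Yera21} says that this is the only ambiguity.

\begin{theorem}\label{thm:main}
If $B=\{\bl,\bo,a,b\}$ and $\tilde B$ are equivalent representations of a bivariate $\mmpp_2$, then $\tilde B=\{\bl,\bo,a,b\}$ or $\tilde B=\{\bo,\bl,b,a\}$.
\end{theorem}

The proof is given in \ref{ap:main}. The two states need not have different rates, and $\lambda_3$ and $\omega_3$ may vanish.

\begin{remark}\label{rem:poisson}
The marginal processes do not always determine $a$ and $b$. Take
\[
a=\tfrac12,\qquad \bl=(1,1,1),\qquad \bo=\frac{(1,1,1)}{2(1-b)},\qquad 0<b<1.
\]
On both scales $j=1,2$, the failure intensities $(1-a)(\lambda_j+\lambda_3)$ and $(1-b)(\omega_j+\omega_3)$ equal $1$. Each marginal is therefore a Poisson process of rate $1$, whatever the value of $b$. By Theorem~\ref{thm:main}, the joint law still determines $b$.
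\end{remark}

The fitting procedure of \cite{Yera21} lets $a$ and $b$ range over $[0,1]$. The process and the vector (\ref{eq:phi}) make sense on the whole square except at $(0,0)$ and $(1,1)$. On this larger set, the theorem fails exactly when one state is never visited.

\begin{proposition}\label{prop:boundary}
Allow $(a,b)$ and $(\tilde a,\tilde b)$ to lie in $[0,1]^2\setminus\{(0,0),(1,1)\}$. The conclusion of Theorem~\ref{thm:main} holds for every $\tilde B$ equivalent to $B$ if and only if $ab>0$.
\end{proposition}

The proof is given in \ref{ap:boundary}.

\section{Conclusions}\label{sec:concl}

The identifiability of the bivariate $\mmpp_2$ has been derived directly from its definition. The argument rests on two features of the model: a failure leaves the hidden state unchanged, and a change of state costs an extra increment. The proof of Theorem~\ref{thm:main} uses a polynomial of degree four, so the law of $(Z_1,Z_2,Z_3,Z_4)$ already determines the parameters. It uses (\ref{eq:phi}) only through $\phi_1,\phi_2>0$, so the theorem also holds when the two processes start from arbitrary initial laws with positive entries. Since bursts of failures are rare, the argument is not meant as an estimation method. Whether the eleven moments used for fitting by \cite{Yera21} determine the parameters is not decided here.

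\section*{Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\emph{Step 1: one point for each state.} Define
\[
\Psi(a,\bl)=(1-a)\big(\lambda_1,\;\lambda_2,\;\lambda_3,\;\lambda_1e^{-\lambda_2-\lambda_3}\big)\in\mathbb{R}^4,
\]
and put $\bu=\Psi(a,\bl)$ and $\bv=\Psi(b,\bo)$. For $a<1$ the map $\Psi$ is injective, because $\log(u_1/u_4)=\lambda_2+\lambda_3>0$ and so
\[
1-a=\frac{u_2+u_3}{\log(u_1/u_4)},\qquad \bl=\frac{(u_1,u_2,u_3)}{1-a}.
\]
It is therefore enough to prove that the sets $\{\bu,\bv\}$ and $\{\tilde\bu,\tilde\bv\}$ are equal.

\medskip
\emph{Step 2: bursts of failures give the moments of the points.} For $0<\eps<1$, consider the following sets of pairs $(x,y)$:
\begin{align*}
A_1&=\{x\le\eps,\ y>\eps\}, & A_2&=\{x>\eps,\ y\le\eps\},\\
A_3&=\{x\le\eps,\ y\le\eps\}, & A_4&=\{x\le\eps,\ y>1\}.
\end{align*}
If $(X,Y)\sim BVE(\bl)$, then, as $\eps\to0$,
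\begin{equation}\label{eq:one}
(1-a)\,P\big((X,Y)\in A_j\big)=\eps u_j+O(\eps^2),\qquad j=1,\dots,4.
\end{equation}
Indeed, (\ref{eq:bve}) gives $P(X\le\eps,\,Y>y)=(1-e^{-\lambda_1\eps})e^{-(\lambda_2+\lambda_3)y}$ for $y\ge\eps$. This settles $j=1$ and $j=4$, and $j=2$ is symmetric. For $j=3$, subtract the probability of $A_1$ from $P(X\le\eps)=1-e^{-(\lambda_1+\lambda_3)\eps}$. The same formula holds in state 2, with $b,\bo,\bv$ in place of $a,\bl,\bu$.

Let $\bM_j$ be the $2\times2$ matrix with entries $P(Z_1\in A_j,\,S_1=k\mid S_0=i)$. If the first step ends in a failure, then $S_1=S_0$ and $Z_1$ is the first increment, so the contribution to $\bM_j$ is diagonal and given by (\ref{eq:one}). If it ends in a switch, then $Z_1$ includes the first two increments, which are independent. In that case $Z_1\in A_j$ forces both of them to have first coordinate at most $\eps$ (second coordinate, if $j=2$), which has probability $O(\eps^2)$. Hence
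\[
\bM_j=\eps\begin{pmatrix}u_j&0\\0&v_j\end{pmatrix}+O(\eps^2).
\]
After each failure the process starts afresh from its current state. Thus, with $\boldsymbol{e}=(1,1)^{\top}$, for any $j_1,\dots,j_n\in\{1,2,3,4\}$,
\begin{align*}
P(Z_1\in A_{j_1},\dots,Z_n\in A_{j_n})&=\bphi\,\bM_{j_1}\cdots\bM_{j_n}\boldsymbol{e}\\
&=\eps^n\big(\phi_1u_{j_1}\cdots u_{j_n}+\phi_2v_{j_1}\cdots v_{j_n}\big)+O(\eps^{n+1}).
\end{align*}
The left side is the same for $B$ and $\tilde B$. Dividing by $\eps^n$ and letting $\eps\to0$ gives
\begin{equation}\label{eq:moments}
\phi_1\,q(\bu)+\phi_2\,q(\bv)=\tilde\phi_1\,q(\tilde\bu)+\tilde\phi_2\,q(\tilde\bv)
\end{equation}
for every monomial $q(\bz)=z_{j_1}\cdots z_{j_n}$. The identity also holds for $q=1$, and so by linearity for every polynomial $q$ on $\mathbb{R}^4$.

\medskip
\emph{Step 3: one polynomial locates the points.} With $\|\cdot\|$ the Euclidean norm, take
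\[
q(\bz)=\|\bz-\bu\|^2\,\|\bz-\bv\|^2 .
\]
The left side of (\ref{eq:moments}) is zero. Since $q\ge0$ and $\tilde\phi_1,\tilde\phi_2>0$, it follows that $q(\tilde\bu)=q(\tilde\bv)=0$, that is, $\{\tilde\bu,\tilde\bv\}\subseteq\{\bu,\bv\}$. Exchanging $B$ and $\tilde B$ gives the reverse inclusion. \qed

\section{Proof of Proposition~\ref{prop:boundary}}\label{ap:boundary}

If $a=0$, then $\bphi=(1,0)$ and state 2 is never visited, so $\bo$ can be changed freely. The case $b=0$ is symmetric.

Now let $ab>0$, and let $\tilde B$ be equivalent to $B$. Let $\Theta$ be the set of those pairs $(a,\bl)$, $(b,\bo)$ whose state has positive initial probability, and define $\tilde\Theta$ likewise. By (\ref{eq:phi}), all these pairs have switching probability below $1$, so $\Psi$ is injective on $\Theta\cup\tilde\Theta$. Step 2 above is valid without change. Taking $q(\bz)=\prod_{\theta\in\Theta}\|\bz-\Psi(\theta)\|^2$ in (\ref{eq:moments}) gives $\tilde\Theta\subseteq\Theta$, and by symmetry $\tilde\Theta=\Theta$. If this set has two elements, the proof is complete.

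Otherwise, relabel the states of each representation so that $\phi_2,\tilde\phi_2>0$. Then $(\tilde b,\tilde\bo)=(b,\bo)$, and $b>0$. There are two possibilities for $B$, and the same two for $\tilde B$:
\begin{enumerate}
\item[(i)] $\phi_1=0$, which by (\ref{eq:phi}) means $a=1$;
\item[(ii)] $\phi_1>0$, and then $(a,\bl)=(b,\bo)$.
\end{enumerate}
In both cases $Z_1$ has the same law as under a start in state 2. Let $f$, $g$ and $H$ be the Laplace transforms on $[0,\infty)^2$ of $BVE(\bl)$, $BVE(\bo)$ and $Z_1$. Conditioning on the outcome of the first step gives
\[
H=(1-b)\,g+b\,g\,w\,H,\qquad\text{where } w=f \text{ in case (i) and } w\equiv1 \text{ in case (ii).}
\]
The two representations share $b$, $g$ and $H$, and $bgH>0$, so $w=\tilde w$. Since neither $f$ nor $\tilde f$ is identically $1$, they fall under the same case. In case (ii), $\tilde B=B$ at once. In case (i), $\tilde a=a=1$ and $\tilde f=f$, so $BVE(\tilde\bl)=BVE(\bl)$, and $\tilde\bl=\bl$ by (\ref{eq:bve}). \qed

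\end{document}
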